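# Posterior inconsistency of Dirichlet mixtures of beta densities at the smallest p-values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dirichlet mixtures of decreasing beta densities be(a, b) are known to estimate the positive false discovery rate (pFDR) consistently at levels bounded away from zero. We ask whether this remains true at the smallest observed p-values. For a bounded p-value density, such as that of the t-test, the answer changes at a = 1/2. If the center measure keeps a above a constant larger than 1/2, the posterior for the p-value distribution is consistent in ratio at all observations simultaneously. If it gives any mass to a < 1/2, as every center measure with full support does, the posterior underestimates the pFDR of the leading discoveries by a factor that does not tend to one. The resulting testing procedure can then fail to control the false discovery rate, whatever the nominal level and the precision parameter. When a stays away from 1/2, we obtain the limit of the posterior in terms of a Poisson process and a gamma process.

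## 1. Introduction

Suppose that $m$ hypotheses are tested, that each is true with probability $\pi$, and that the p-values have marginal distribution function $F$. Rejecting at level $\gamma$ incurs the positive false discovery rate $\pi\gamma/F(\gamma)$. Storey [11] proposed to estimate this function and to report its value at each observed p-value. Tang et al. [12] estimated it by modeling the alternative density as a Dirichlet mixture of beta densities $\mathrm{be}(x;a,b)$ with $a<1\le b$. Ghosal et al. [5] proved that, under suitable conditions, the posterior of the pFDR is consistent uniformly for $\gamma$ in compact subsets of $(0,1]$. Wang and Ghosal [14] later obtained contraction rates for the density and for $\pi$ in related $k$-monotone models.

The hypotheses that receive most attention have p-values of order $1/m$, which leave every compact set. If the true density is unbounded, the pFDR vanishes at zero and monotonicity extends uniform consistency to $(0,1]$. For the t-test, however, the density is bounded and the pFDR has a positive lower limit, as emphasized by Chi [3]. One cannot then expect uniformity on $(0,1]$, since the prior produces unbounded densities. The relevant question is whether the posterior is consistent at the p-values actually observed.

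The closest earlier work concerns a decreasing density at its endpoint. Woodroofe and Sun [15] showed that the maximum likelihood estimator is inconsistent there. Salomond [10] showed that Dirichlet mixtures of uniform densities are consistent there if the center measure is exponentially thin near zero. Li et al. [8] studied inconsistency for the tail index of a mixture, which is a limiting feature of the density and does not determine its values at the observations. Rousseau and Mengersen [9] and Ascolani [1] showed that superfluous components of regular mixtures receive weight at most about $m^{-1/2}$.

In this paper we show that superfluous components decide the question. The heuristic is as follows. A beta kernel with $a>1/2$ is square integrable, so the bulk of the data detects it long before it affects the smallest p-values. A kernel with $a<1/2$ is detected mainly through those p-values. It can carry weight $m^{a-1}$ at a bounded cost in likelihood, and this weight changes $F(1/m)$ by a constant factor. Since the small weights of a Dirichlet process are spread evenly on a logarithmic scale, such components remain available at every sample size.

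Theorems 1 and 2 establish consistency and inconsistency on the two sides of $1/2$. Corollary 1 shows that control of the false discovery rate (FDR) is lost, and Theorem 3 identifies the limit of the posterior.

## 2. Mixture model framework

### 2.1. Basic setup

Each null hypothesis is true independently with probability $\pi_0\in(0,1)$. The p-values $X=(X_1,\dots,X_m)$ are independent, uniform under the null and of density $h_0$ otherwise. Their marginal density is $f_0=\pi_0+(1-\pi_0)h_0$, and their order statistics are $X_{(1)}<\dots<X_{(m)}$. The prior $\Pi$ is the law of

$$f(x)=\pi+(1-\pi)\int \mathrm{be}(x;a,b)\,dG(a,b), \tag{2.1}$$

where $G$ is a Dirichlet process on $(0,1]\times[1,\infty)$ with center measure $G_0$ and precision $\tau$, independent of $\pi$. Every such $f$ is decreasing. We write $F$ and $F_0$ for the distribution functions, and $q(\gamma)=\pi\gamma/F(\gamma)$ for the pFDR. We use three conditions.

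- **(C1)** $f_0$ is continuous and decreasing on $[0,1]$, $c=f_0(0)\in(1,\infty)$, and $c-f_0(x)=O(x^\beta)$ for some $\beta\in(0,1]$.
- **(C2)** $\int\log b\,dG_0<\infty$.
- **(C3)** $\log\Pi(\|f-f_0\|_1\le m^{-2})\ge-m^{o(1)}$.

For a set $S$ of parameters, put $f_S=(1-\pi)\int_S\mathrm{be}(\cdot\,;a,b)\,dG$ and $F_S(x)=\int_0^xf_S$. Suppose that $0<G_0(S)<1$. Then $W=G(S)$ has the beta distribution with parameters $\tau G_0(S)$ and $\tau G_0(S^c)$. Moreover, $W$ and the normalized restrictions $G^S$ and $G^{S^c}$ are independent, and the latter two are Dirichlet processes (see Chapter 4 of [7]).

Let $\tilde f$ be (2.1) with $G$ replaced by $G^{S^c}$. Then

$$f=(1-W)\tilde f+W\pi+f_S,\qquad w:=\int_0^1 f_S=(1-\pi)W. \tag{2.2}$$

Conditioning on $\tilde f$ will mean conditioning on $(\pi,G^{S^c})$. The letter $C$ denotes a constant that may change between occurrences.

### 2.2. Prior concentration and the t-test

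The next two propositions show that the conditions hold in standard situations. The first uses the moment matching method of Ghosal and van der Vaart [6].

**Proposition 1.** *Let $\pi$ have a positive continuous prior density on $(0,1)$. Suppose that, for some $a_0<1\le b_0$, $G_0$ has a density at least $C^{-1}e^{-C\log^2b}$ on $(a_0,1)\times(b_0,\infty)$. Let*
$$f_0=\pi_*+(1-\pi_*)\int\mathrm{be}(\cdot\,;1,b)\,dQ(b),$$
*where $0<\pi_*<1$ and $Q$ is a distribution on $[b_0,\infty)$ with finite mean. Then (C3) holds for every $\tau>0$.*

*Proof.* Put $\delta=m^{-3}$. Moving the mass of $Q$ above $1/\delta$ to $b_0$ changes $f_0$ by $O(\delta)$ in $L_1$. Divide $[b_0,1/\delta]$ into $O(\log m)$ blocks, each contained in an interval $[M/2,M]$. With $y=-\log(1-x)$, we have on such a block

$$\mathrm{be}(x;1,b)=\sum_{n\ge0}\frac bM\Big(1-\frac bM\Big)^n\,\frac{M^{n+1}y^ne^{-(M-1)y}}{n!}.$$

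The last factor is a probability density in $x$, and the terms with $n\ge K$ have total mass at most $2^{-K}$. Take $K=\lceil\log_2(1/\delta)\rceil$. By Carathéodory's theorem, we may replace $Q$ on each block by at most $K+1$ atoms with the same moments of orders $0,\dots,K$. This leaves $J=O(\log^2m)$ atoms $b_j$, at an $L_1$ cost of $O(\delta)$.

In the stick-breaking representation of $G$, require the $j$th atom to lie in $(1-\delta,1)\times(b_j,b_j+\delta)$ for $j\le J$. Require the first $J$ stick fractions to be within $\delta/J$ of those producing the desired weights, and require $|\pi-\pi_*|\le\delta$. These $2J+1$ events are independent, and each has probability at least $e^{-C\log^2m}$.

The Fisher information of the beta family is bounded on $\{a\ge1/2,\ b\ge1\}$, so the kernel is Lipschitz in $L_1$ there. The events therefore imply $\|f-f_0\|_1=O(\delta)$, and their intersection has probability at least $e^{-C\log^4m}$. □

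The center measure of [12] takes $a=e^{-|L_a|}$ and $b=e^{|L_b|}$, with $L_a,L_b$ independent centered normal variables. It satisfies (C2) and the hypothesis of Proposition 1. So do its restrictions to $b>1+\epsilon$, the range considered in [5], and to $a>a_0$.

The following argument adapts the one given by Elliott et al. [4] for the two-sided normal test.

**Proposition 2.** *For the two-sided t-test with $d\ge2$ degrees of freedom and noncentrality $\lambda\ne0$, the density $h_0$ is a mixture of $\mathrm{be}(\cdot\,;1,b)$ over $b=1,3,5,\dots$. Further, $h_0(1)=e^{-\lambda^2/2}$, and (C1) holds with $\beta=2/d$.*

*Proof.* Let $S=|t|/\sqrt{d+t^2}$, where $t$ is the test statistic. Under the null, $S^2$ is beta$(1/2,d/2)$. Under the alternative, it is a Poisson$(\lambda^2/2)$ mixture over $n$ of beta$(n+1/2,d/2)$. The likelihood ratio is thus an even entire function $\psi(S)$ with nonnegative Taylor coefficients, and $\psi(0)=e^{-\lambda^2/2}$.

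We have $h_0(1-u)=\psi(S(u))$, where $u=C\int_0^{S(u)}(1-z^2)^{d/2-1}dz$. Hence $S'=C^{-1}(1-S^2)^{1-d/2}$, which for $d\ge2$ is a power series in $S$ with nonnegative coefficients. By induction, all derivatives of $\psi(S(u))$ are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, it equals its Taylor series there. Since it is even in $u$, the mixture representation follows. Finally, $h_0(0)=\psi(1)<\infty$ and $1-S(1-x)=O(x^{2/d})$. □

Proposition 1 thus applies to the t-test, with $\pi_*=f_0(1)$, whenever $b_0\le3$.

## 3. Asymptotic behavior of the posterior near zero

Conditions (C1)–(C3) are assumed throughout this section. Put

$$s=\beta/20,\qquad x_m=m^{s-1},\qquad t_m=cm^s,\qquad D=\{b>m^{1-2s}\}.$$

We write $u\preceq v$ if $|u|\le L_mv$ for a deterministic sequence $L_m=m^{o(1)}$, uniformly in $x$ and in the densities under consideration. A density of the form (2.1) is called

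- *weakly close* if $F(x)-F_0(x)\preceq m^{-1/2}$ on $[0,1]$;
- *close* if $m(F(x)-F_0(x))\preceq\sqrt{1+mx}$ on $[0,1]$;
- *regular* if it is close and $G(D)\preceq m^{-3}$.

The estimates below hold for large $m$ and for any fixed choice of the sequences in these definitions.

### 3.1. Preliminary estimates

Let $N(x)=\#\{i:X_i\le x\}$. The first lemma follows the testing approach of Schwartz and Le Cam; see Chapter 6 of [7].

**Lemma 1.** *With probability tending to one,*
$$N(x)-mF_0(x)\preceq\sqrt{1+mx},\qquad 0\le x\le1. \tag{3.1}$$
*The posterior probability that $f$ is close tends to one in probability.*

*Proof.* Let $U=\{\|f-f_0\|_1\le m^{-2}\}$. Choose $L=m^{o(1)}$ with $L\ge\log m$ and $\Pi(U)\ge e^{-L}$. The average of $f^{\otimes m}$ under $\Pi(\cdot\mid U)$ is within $1/m$ of $f_0^{\otimes m}$ in $L_1$. Hence $\int\prod_i(f/f_0)(X_i)\,d\Pi\ge e^{-L}/2$ with probability at least $1-2/m$.

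A binomial variable with mean $\nu$ has its square root within $L$ of $\sqrt\nu$, except with probability at most $2e^{-L^2}$. This follows from Chernoff's bound, because the Kullback–Leibler divergence dominates the squared Hellinger distance.

Consider the event that $|\sqrt{N}-\sqrt{mF_0}|\le L$ at all points $j/m$. Its probability tends to one under $F_0$. It is at most $2e^{-L^2}$ under any $F$ for which $|\sqrt{mF}-\sqrt{mF_0}|>2L$ at one of these points. By Fubini's theorem and the lower bound above, the posterior probability of such $F$ tends to zero. Monotonicity and $f_0\le c$ extend both conclusions from the grid to $[0,1]$. □

Let $T_1<T_2<\cdots$ be a Poisson process of unit rate, with counting function $\mathcal N$. The law of the points $cmX_i$ in $(0,t_m]$ differs in total variation from that of the $T_i$ in this interval by at most
$$mF_0(x_m)^2+m\int_0^{x_m}(c-f_0)\to0.$$
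We may therefore construct the samples and a single Poisson process on one space so that these points coincide with probability tending to one.

From now on we work on the event that they coincide, that (3.1) holds, and that every $X_i$ lies in $(m^{-2},1-m^{-2})$. Its probability tends to one.

**Lemma 2.** *Let $f$ be weakly close.*

*(a) We have $f\ge c-m^{-4s}$ on $(0,m^{-1/4}]$, $f\ge1/C$ on $(0,1-m^{-2}]$, and $\pi\le f_0(1)+o(1)$. In particular, $1-\pi$ is bounded away from zero.*

*(b) $\sum_i1/f(X_i)-m\preceq\sqrt m$.*

*(c) If $f$ is close, and $r$ is decreasing with $0\le r(x)\le M(mx)^{-1/2}$ on $[x_m,1)$, then*
$$\sum_{X_i>x_m}\frac{r(X_i)}{f(X_i)}-m\int_{x_m}^1r\preceq M.$$

*Proof.* Let $\delta=m^{-1/4}$. The averages of $f$ and $f_0$ over an interval of length $\delta$ differ by $\preceq\delta$. The interval $[\delta,2\delta]$ gives the first bound in (a), since $4s<\beta/4$. The interval $[1-\delta,1]$ gives $\pi\le f_0(1)+o(1)$ and $f(1-\delta)\ge f_0(1)-o(1)$. Note that $0<f_0(1)<1$.

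Since $a\le1$, each function $y\mapsto\mathrm{be}(1-e^{-y};a,b)$ is log-convex, and hence so is $f(1-e^{-y})$. This function is at most 2 at $y=\log2$ and is bounded below at $y=\frac14\log m$. It is therefore bounded below at $y=2\log m$, which completes (a).

For (b), integrate $\int_{(0,1-m^{-2}]}(1/f)\,d(N-mF)$ by parts. The integrand is bounded and monotone, and $N-mF\preceq\sqrt m$.

For (c), divide $(x_m,1-m^{-2}]$ into $O(\log m)$ intervals $(x,x']$ with $x'\le2x$. On each, $N-mF\preceq\sqrt{mx}$. Also $r/f$ is a product of two monotone functions, so its supremum and total variation there are $O(M(mx)^{-1/2})$. Each interval thus contributes $\preceq M$ to $\int(r/f)\,d(N-mF)$. The remaining term $m\int_{1-m^{-2}}^1r$ is at most $M$. □

In the notation of (2.2), put $y_i=W(\pi/\tilde f(X_i)-1)\in[-W,0]$. If $\tilde f$ is weakly close, then

$$\frac{f(X_i)}{\tilde f(X_i)}=1+y_i+\frac{f_S(X_i)}{\tilde f(X_i)},\qquad \sum_iy_i+mw\preceq W\sqrt m. \tag{3.2}$$

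We first use this to exclude kernels with very large $b$.

**Lemma 3.** *The posterior probability that $f$ is regular tends to one in probability.*

*Proof.* By (C2), $p_m=\tau G_0(D)$ is $o(1/\log m)$. We may assume that $p_m>0$. Apply (2.2) with $S=D$, and write $f_D=wh$. The prior density of $W$ on $(0,1/2]$ is at most $Cp_m/W$, and its mean is $p_m/\tau$. Thus $\Pi(W\le m^{-3})\to1$. Since $f\ge(1-W)\tilde f$,

$$\int\prod_if(X_i)\,d\Pi\ge\frac12\int\prod_i\tilde f(X_i)\,d\Pi. \tag{3.3}$$

Now let $f$ be close. The beta$(a,b)$ law is stochastically smaller than beta$(1,b)$, so every kernel in $D$ gives mass at least $1-e^{-1}$ to $(0,m^{2s-1}]$. Hence $w$ and $W$ are $O(m^{2s-1})$, and $\tilde f$ is weakly close.

The same comparison, with monotonicity, shows that $h$ is smaller than any power of $1/m$ beyond $m^{-1/4}$. For $X_i\le m^{-1/4}$, Lemma 2(a) gives $(1+y_i)\tilde f(X_i)\ge c':=c-2m^{-4s}$. Factoring out $1+y_i$ in (3.2), we obtain

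$$\prod_i\frac{f(X_i)}{\tilde f(X_i)}\le2J(w,h),\qquad J(w,h)=e^{-mw}\prod_i\Big(1+\frac{wh(X_i)}{c'}\Big).$$

The bound does not involve $\tilde f$. Since $f_0\le c$, we have $\mathrm EJ(w,h)\le\exp\{mw(c/c'-1)\}\le2$ for $w\le Cm^{2s-1}$.

Given $\tilde f$, the prior density of $w$ in the relevant range is at most $Cp_m/w$, and $h$ is independent of both. By (3.3),

$$\Pi(f\text{ close},\,W>m^{-3}\mid X)\le Cp_m\int\!\!\int_{m^{-4}}^{Cm^{2s-1}}J(w,h)\,\frac{dw}w\,d\Pi(h).$$

The right side has expectation $O(p_m\log m)\to0$. □

### 3.2. Consistency for square integrable kernels

Fix $a_2\in(1/2,1)$. Put $A_2=\{a<a_2\}\setminus D$ and $\kappa=s(a_2-1/2)/2$. The next lemma shows that only kernels in $A_2$ can move $f$ away from $c$ on the scale $1/m$.

**Lemma 4.** *If $f$ is regular and $m^{-2}\le x\le x_m$, then*
$$|f(x)-f_{A_2}(x)-c|\quad\text{and}\quad\Big|\frac{F(x)-F_{A_2}(x)}x-c\Big|$$
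*are both at most $m^{-\kappa}(mx)^{a_2-1}$.*

*Proof.* The value $f(x)$ lies between the averages of $f$ over $[x,2x]$ and $[x/2,x]$. Hence $f(x)-c\preceq m^{-s/2}$ at $x=x_m$ and at $x=2x_m$. Each kernel $k=\mathrm{be}(\cdot\,;a,b)$ satisfies
$$k(x_m)-k(2x_m)\ge(1-2^{a-1})k(x_m)\ge\tfrac12(1-a)k(x_m).$$
Consequently,

$$(1-\pi)\int(1-a)\,\mathrm{be}(x_m;a,b)\,dG\preceq m^{-s/2}. \tag{3.4}$$

In particular, $f_{A_2}(x_m)\preceq m^{-s/2}$. Also $f_D(x)\le F_D(x)/x\preceq1/m$ for $x\ge m^{-2}$. So $\varphi=f-f_{A_2}-f_D$ satisfies $\varphi(x_m)-c\preceq m^{-s/2}$.

The kernels in $\varphi$ have $a\ge a_2$ and $bx_m\le m^{-s}$. By convexity of $u\mapsto(x_m/x)^u$, they satisfy, for $x\le x_m$,

$$1\le\frac{k(x)}{k(x_m)}\le(1+Cm^{-s})\Big\{1+\frac{1-a}{1-a_2}\Big(\frac{x_m}x\Big)^{1-a_2}\Big\}.$$

Together with (3.4), this gives
$$\varphi(x)-c\preceq m^{-s/2}(x_m/x)^{1-a_2}=m^{-2\kappa}(mx)^{a_2-1}$$
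on all of $(0,x_m]$. The first assertion follows by adding $f_D$. The second follows by integrating and adding $F_D$. □

**Theorem 1** (Consistency). *There is $\delta>0$ such that each of the following has posterior probability tending to one in probability.*

*(i) $F(\gamma)\ge(1-m^{-\delta})F_0(\gamma)$ for all $\gamma\in(0,1]$.*

*(ii) $F(\gamma)\le(1+m^{-\delta})F_0(\gamma)$ for all $\gamma\ge m^{-1-\delta}$, provided that $G_0(a\ge a_2)=1$ for some $a_2>1/2$.*

*Proof.* By Lemma 3, we may take $f$ regular. Since $F_0(\gamma)\ge\gamma$, we have $F/F_0-1\preceq m^{-s/2}$ on $[x_m,1]$. For $\gamma\le x_m$, we have $F_0(\gamma)/\gamma=c+O(x_m^\beta)$, and Lemma 2(a) gives (i).

In case (ii), $f_{A_2}=0$. Lemma 4 then gives $|F(\gamma)/\gamma-c|\le m^{-\kappa/2}$ on $[m^{-1-\kappa},x_m]$. Thus $\delta=\kappa/3$ suffices. □

With probability tending to one, the range in (ii) contains every observation. So if the posterior of $\pi$ is consistent, as it is under Corollary 2 of [5], the pFDR is consistently estimated at all observed p-values simultaneously.

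### 3.3. Inconsistency and the false discovery rate

Suppose now that
$$\theta=\tau G_0(a\le a_1)>0\quad\text{for some }a_1<1/2.$$
Necessarily $\theta<\tau$. Otherwise $F(x)\ge(1-\pi)x^{a_1}\ge\frac12\|f-1\|_1x^{a_1}$ almost surely, which is incompatible with (C1) and (C3).

Let $A_1=\{a\le a_1\}\setminus D$, so that $\theta_m=\tau G_0(A_1)\to\theta$. Apply (2.2) with $S=A_1$, and define

$$\rho(t)=\frac1cf_{A_1}\Big(\frac t{cm}\Big),\qquad v=\int_0^1\rho,\qquad \eta(t)=\frac1c\tilde f\Big(\frac t{cm}\Big)-1.$$

Since $t^{1-a_1}\rho(t)$ is decreasing,

$$\rho(t)\le vt^{a_1-1},\qquad\int_0^t\rho\le vt^{a_1}\qquad(t\ge1). \tag{3.5}$$

In particular, $mw\le v(cm)^{a_1}$. The following lemma shows that the likelihood of this part of the mixture depends asymptotically only on the smallest observations.

**Lemma 5.** *(a) If $f$ is regular, then $W\preceq m^{a_1-1}$ and $\tilde f$ is regular.*

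*(b) Fix $V<\infty$. Uniformly over regular $\tilde f$ and all $(W,G^{A_1})$ with $v\le V$, we have $W=O(m^{a_1-1})$ and*

$$\ell:=\sum_{i=1}^m\log\frac{f(X_i)}{\tilde f(X_i)}=\sum_{T_i\le t_m}\log\Big(1+\frac{\rho(T_i)}{1+\eta(T_i)}\Big)-\int_0^{t_m}\rho+o(1). \tag{3.6}$$

*Proof.* In (a), $v\le mF(1/(cm))\preceq1$. The bounds on $W$ in both parts now follow from (3.5) and Lemma 2(a). Next,
$$(1-W)(\tilde F-F)(x)=W(F(x)-\pi x)-F_{A_1}(x).$$
After multiplication by $m$, both terms on the right are $\preceq\sqrt{1+mx}$, because $a_1<1/2$. Also $G^{A_1^c}(D)=G(D)/(1-W)$. This proves (a).

For (b), put $z_i=f_{A_1}(X_i)/\tilde f(X_i)$. There are $O(m^s)$ observations below $x_m$, and for these
$$\log(1+y_i+z_i)=y_i+\log(1+z_i)+O(W).$$
For the others, the logarithm is $y_i+z_i+O(W^2+z_i^2)$. Both $m^sW$ and $mW^2$ tend to zero, and $\sum_iy_i=-mw+o(1)$ by (3.2).

By (3.5), $f_{A_1}(x)\le M(mx)^{-1/2}$ for $x\ge x_m$, with $M=Cm^{-s(1/2-a_1)}$. Lemma 2 and (3.1) give

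$$\sum_{X_i>x_m}z_i=m\int_{x_m}^1f_{A_1}+o(1),\qquad\sum_{X_i>x_m}z_i^2=O(M^2\log m)=o(1).$$

Since $mw-m\int_{x_m}^1f_{A_1}=\int_0^{t_m}\rho$, we obtain (3.6). □

Let $\Gamma_\theta$ be the gamma distribution function with shape $\theta$ and unit scale.

**Theorem 2** (Inconsistency). *Let $\theta=\tau G_0(a\le a_1)>0$ with $a_1<1/2$, and fix $j\ge1$. There are statistics $Y_m$ such that, for every $\epsilon>0$,*

$$\Pi\big\{F(X_{(j)})\le(1+\epsilon)F_0(X_{(j)})\mid X\big\}\le2\,\Gamma_\theta\big((1+\sqrt\theta)\,Y_m\,\epsilon\big)+o_P(1). \tag{3.7}$$

*They converge in distribution to a variable $Y$ which has finite moments of all orders, and whose law depends only on $a_1$ and $j$.*

*Proof.* Take $a_2=3/4-a_1/2$, so that $a_2>1/2$ and $a_1+a_2<1$. Let
$$Z=\sup_{t\ge1}t^{-a_2}|\mathcal N(t)-t|.$$
Doob's inequality on dyadic blocks shows that $Z$ has all moments. Error terms below may depend on the Poisson process, but are uniform in the parameters.

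Put $u=mF_{A_2}(1/(cm))$, and let $\tilde u$ be the same quantity for $\tilde f$. Then $u=v+(1-W)\tilde u$. For regular $f$, Lemma 4 and the monotonicity and concavity of $F_{A_2}$ give
$$\frac{F(X_{(j)})}{F_0(X_{(j)})}\ge1+\frac u{\max(1,T_j)}-o(1).$$
The event in (3.7) therefore implies that $u\le K:=2\epsilon\max(1,T_j)$.

Let $V=1+\sqrt\theta$ and $\sigma=C_0V(1+Z)$, where $C_0\ge2$ will depend only on $a_1$. We show that
$$\Pi(u\le K\mid X)\le2\Gamma_\theta(\sigma K)+o_P(1). \tag{3.8}$$
Since $\sigma V\ge2\theta$, Markov's inequality gives $\Gamma_\theta(\sigma V)\ge1/2$. So we may assume that $K\le V$.

If $f$ is regular and $u\le K$, then $\tilde f$ is regular, $\tilde u\le2V$ and $v\le K$. Condition on such an $\tilde f$ and on $G^{A_1}$. Then $\rho=v\rho_1$ for a fixed function $\rho_1$, and $v$ is a fixed multiple of $W$. By (3.5), the range of $v$ contains $[0,V]$ for large $m$.

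Lemma 4, and the analog of (3.5) for $\tilde f_{A_2}$, give $\eta(t)\le3Vt^{a_2-1}$ on $[1,t_m]$. Thus $\eta+v\rho_1\le4Vt^{a_2-1}$ there when $v\le V$. Let $\ell_1(v)$ be the right side of (3.6) without the error term. Dropping the terms with $T_i\le1$ and using $1/(1+z)\ge1-z$, we find for $v\le V$ that

$$\begin{aligned}\ell_1'(v)&=\sum_{T_i\le t_m}\frac{\rho_1(T_i)}{1+\eta(T_i)+v\rho_1(T_i)}-\int_0^{t_m}\rho_1\\&\ge-1+\int_{(1,t_m]}\rho_1\,d(\mathcal N(t)-t)-4V\int_{(1,\infty)}t^{a_1+a_2-2}\,d\mathcal N(t).\end{aligned}$$

Integration by parts bounds the first integral in absolute value by $Z\{2+1/(1-a_1-a_2)\}$. It bounds the second by $2(1+Z)/(1-a_1-a_2)$. Hence $\ell_1'\ge-\sigma$ on $[0,V]$ for a suitable $C_0$.

The conditional prior density of $v$ is proportional to $v^{\theta_m-1}(1-W)^{\tau-\theta_m-1}$. Up to a constant and a uniform factor $1+o(1)$, its conditional posterior density on $[0,V]$ is therefore $v^{\theta_m-1}e^{-\sigma v}$ times the increasing function $e^{\ell_1(v)+\sigma v}$. An increasing factor makes a distribution stochastically larger. So the conditional posterior probability of $v\le K$ is at most

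$$(1+o(1))\frac{\Gamma_{\theta_m}(\sigma K)}{\Gamma_{\theta_m}(\sigma V)}\le2\Gamma_\theta(\sigma K)+o(1).$$

With Lemma 3, this proves (3.8). Thus (3.7) holds with $Y=2C_0(1+Z)\max(1,T_j)$ in place of $Y_m$. Define $Y_m$ by the same formula from the points $cmX_i$, taking the supremum over $[1,t_m]$. Then $Y_m\to Y$ in probability, which completes the proof. □

The right side of (3.7) is small with high probability when $\epsilon$ is small. By Lemma 2(a), the posterior cannot compensate by making $\pi$ appreciably larger than $f_0(1)$. So in the identifiable case $\pi_0=f_0(1)$, it underestimates the pFDR at $X_{(j)}$ by a factor bounded away from one in probability.

Now let $\hat q$ be the posterior mean of $q$. Consider the procedure that rejects the hypotheses with $\hat q(X_i)\le\alpha$, and let $\mathrm{FDR}_m$ be its frequentist false discovery rate. For comparison, the procedure of Benjamini and Hochberg [2] always has FDR at most $\alpha$ in our setting.

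**Corollary 1.** *Let the prior satisfy (C2) and the hypotheses of Proposition 1 with $b_0\le3$, and let $G_0(a<1/2)>0$. Consider two-sided t-tests with $d\ge2$ degrees of freedom, and fix $\alpha\in(0,1)$.*

*(i) For every $\pi_0$ and $\lambda\neq0$, $\ \liminf_{\tau\to\infty}\liminf_{m\to\infty}\mathrm{FDR}_m\ge\pi_0/f_0(0)$.*

*(ii) For every $\tau>0$, there are $\pi_0$ and $\lambda$ such that $\liminf_{m\to\infty}\mathrm{FDR}_m>\alpha$.*

*Proof.* Given the data, the $i$th null hypothesis is true with probability $\pi_0/f_0(X_i)\ge\pi_0/c$. Hence
$$\mathrm{FDR}_m\ge\frac{\pi_0}c\,\mathrm P\{\hat q(X_{(1)})\le\alpha\}. \tag{3.9}$$
Fix $a_1<1/2$ with $G_0(a\le a_1)>0$, and apply Theorem 2 with $j=1$.

(i) We always have $q\le1$, and $q(X_{(1)})\le1/(1+\epsilon)$ outside the event in (3.7). Choose $\epsilon$ with $1/(1+\epsilon)\le\alpha/2$. As $\tau\to\infty$, we have $\Gamma_\theta((1+\sqrt\theta)y\epsilon)\to0$ for every $y$, while the law of $Y$ does not change. The probability in (3.9) thus tends to one in the iterated limit.

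(ii) Define $y_0$ by $\Gamma_\theta((1+\sqrt\theta)y_0)=1/4$. Since $\mathrm EY^2<\infty$, we can fix $\epsilon\in(0,1/2)$ such that $\mathrm P(Y\ge y_0/\epsilon)\le\epsilon/8$ and $\alpha<1-\epsilon/4$. This choice does not depend on $f_0$.

Put $q_*=f_0(1)/c$. On $\{Y_m<y_0/\epsilon\}$, Theorem 1(i), Theorem 2 and Lemma 2(a) give
$$\hat q(X_{(1)})\le q_*\Big(\frac12+\frac1{2(1+\epsilon)}\Big)+o_P(1)\le q_*(1-\epsilon/3)+o_P(1).$$
If $q_*=\alpha/(1-\epsilon/4)$, it follows from (3.9) that
$$\liminf_{m\to\infty}\mathrm{FDR}_m\ge\alpha\,\frac{\pi_0}{f_0(1)}\,\frac{1-\epsilon/8}{1-\epsilon/4}.$$

This value of $q_*$ is attained when
$$\frac{\pi_0}{1-\pi_0}=\frac{q_*h_0(0)-h_0(1)}{1-q_*}.$$
As $\lambda\to\infty$, we have $h_0(1)\to0$, while $h_0(0)\ge1$. So for large $\lambda$ there is a solution $\pi_0\in(0,1)$, bounded away from zero, and $\pi_0/f_0(1)\to1$. The lower bound then exceeds $\alpha$. □

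The bound in (i) does not depend on $\alpha$, and it approaches one as $\pi_0\to1$.

### 3.4. The limiting posterior

For a finite measure $\nu$, let $\mathcal L_\nu$ be the law of the gamma process $\xi$ with shape measure $\nu$, multiplied by $e^{|\xi|}$. Here $|\xi|$ denotes total mass. Under this $\sigma$-finite measure, $|\xi|$ has density $z^{|\nu|-1}/\Gamma(|\nu|)$, and $\xi/|\xi|$ is an independent Dirichlet process.

For $\psi$ bounded away from zero and infinity,
$$\int e^{-\int\psi\,d\xi}\,d\mathcal L_\nu(\xi)=e^{-\int\log\psi\,d\nu}.$$
Hence multiplying $\xi$ by a function bounded away from zero and infinity changes $\mathcal L_\nu$ only by a constant factor. This invariance was established by Tsilevich et al. [13].

For a finite measure $\xi$ on $(0,a_1]$, define

$$\rho_\xi(t)=\int at^{a-1}d\xi(a),\qquad\Lambda(\xi)=\lim_{t\to\infty}\Big\{\sum_{T_i\le t}\log(1+\rho_\xi(T_i))-\int_0^t\rho_\xi\Big\}.$$

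**Theorem 3** (Limit law). *Suppose that $G_0(a\le a_1)>0$ and $G_0(a_1<a<a_2)=0$ for some $a_1<1/2<a_2$. Let $\mu$ be the $a$-marginal of $\tau G_0$ restricted to $(0,a_1]$. Then*
$$\Pi_\infty(d\xi)\propto e^{\Lambda(\xi)}\,\mathcal L_\mu(d\xi)$$
*almost surely defines a probability measure. For each $k$, the posterior law of $\big(F(X_{(j)})/F_0(X_{(j)})\big)_{j\le k}$ converges in distribution, as a random probability measure, to the law under $\Pi_\infty$ of*
$$\Big(1+\int T_j^{\,a-1}d\xi(a)\Big)_{j\le k}.$$

*Proof.* By decreasing $a_2$, we may assume that $a_1+a_2<1$. Almost surely, $|\mathcal N(t)-t|\le Z't^{a_2}$ for all $t>0$, with $Z'$ finite.

We first study $\Lambda$. By integration by parts, the expression in braces equals

$$(\mathcal N(t)-t)\log(1+\rho_\xi(t))+\int_0^t(\mathcal N(z)-z)\frac{|\rho_\xi'(z)|}{1+\rho_\xi(z)}\,dz-\int_0^t\{\rho_\xi-\log(1+\rho_\xi)\}.$$

We have $|\rho_\xi'(z)|\le\rho_\xi(z)/z$, and $\rho_\xi(z)\le|\xi|z^{a_1-1}$ for $z\ge1$. So the limit exists uniformly over bounded sets of $\xi$, and $\Lambda$ is continuous in total variation.

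For $\xi\ne0$, define $t_*$ by $\rho_\xi(t_*)=1$, and put $R=\int_0^{t_*}\rho_\xi$. Since $\int_0^1\rho_\xi=|\xi|$, we have $R\ge\max(t_*,|\xi|-1)$. Also $\rho_\xi(z)\le(z/t_*)^{a_1-1}$ for $z\ge t_*$. Hence

$$\Lambda(\xi)\le Z'\int_0^\infty z^{a_2-1}\min(1,\rho_\xi)\,dz-(1-\log2)R\le CZ'R^{a_2}-(1-\log2)R.$$

Thus $\Lambda$ is bounded above, and $\Lambda(\xi)\le-|\xi|/4$ for large $|\xi|$. This shows that $\Pi_\infty$ is well defined.

By Lemmas 3 and 5(a), it suffices to find the limit of the posterior conditionally on a regular $\tilde f$ and on $W\le1/2$, uniformly in $\tilde f$. On $A_1$, define
$$d\xi=\frac{(1-\pi)\,m\,(cm)^{-a}}{aB(a,b)}\,dG,$$
where $B$ is the beta function. Since $1/b\le aB(a,b)\le1$, the multiplier is bounded away from zero and infinity on $A_1$ for each $m$.

Let $\nu_m$ be the restriction of $\tau G_0$ to $A_1$. By the invariance above, the conditional posterior of $\xi$ is proportional to
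$$e^{\ell}\,(1-W)^{\tau-\theta_m-1}\,1\{W\le1/2\}\,\mathcal L_{\nu_m}(d\xi). \tag{3.10}$$
The factors involving $W$ have product at most 2, and this product tends to one uniformly on bounded sets of $\xi$.

We use the $a$-marginal of $\xi$ in $\rho_\xi$ and $\Lambda$. For $t\le t_m$,
$$\rho(t)=\int at^{a-1}\Big(1-\frac t{cm}\Big)^{b-1}d\xi=(1+O(m^{-s}))\rho_\xi(t),$$
and $v\le|\xi|$. By the hypothesis on $G_0$, we have $\tilde f_{A_2}=0$. Lemma 4 therefore gives $|\eta(T_i)|\le m^{-\kappa}T_i^{a_2-1}$ for $T_i\le t_m$.

On bounded sets of $\xi$, replacing $\rho$ by $\rho_\xi$ and $\eta$ by zero changes (3.6) by $O(m^{-s}t_m^{a_1})+O(m^{-\kappa})$. Here we use $\sum_iT_i^{a_1+a_2-2}<\infty$. Hence $\ell=\Lambda(\xi)+o(1)$ uniformly on bounded sets.

Choose $V$, depending on the Poisson process, such that $\Lambda\le-2$ when $|\xi|=V$. Then $\ell\le-1$ there for large $m$. Since $f$ is affine in $\xi$, the function $\ell$ is concave, and it vanishes at $\xi=0$. Thus $\ell\le-|\xi|/V$ whenever $|\xi|\ge V$, which controls the tails of (3.10) uniformly.

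Realize the gamma processes with shapes $\nu_m$ as restrictions of a single gamma process on $\{a\le a_1\}$. They converge to it in total variation. Bounded convergence and the tail bound now show that, under the normalization of (3.10), the expectation of any bounded function of the $a$-marginal that is continuous in total variation converges to its expectation under $\Pi_\infty$.

Finally, $f_{A_2}=f_{A_1}$. For regular $f$, Lemma 4 gives
$$\frac{F(X_{(j)})}{F_0(X_{(j)})}=1+\frac1{T_j}\int_0^{T_j}\rho+o(1)=1+\int T_j^{\,a-1}d\xi+o(1)$$
uniformly on bounded sets of $\xi$. The result follows. □

**Remark 1.** If the posterior of $\pi$ is consistent, the posterior of the pFDR at $X_{(j)}$ converges to the law of
$$\frac{\pi_0/f_0(0)}{1+\int T_j^{\,a-1}d\xi(a)}.$$
The numerator is the true limiting value. The denominator exceeds one almost surely. Its law depends neither on $f_0$ nor on the prior distributions of $b$ and $\pi$.

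## 4. Conclusion

For a bounded p-value density, consistency of the pFDR at fixed levels does not carry over to the leading discoveries. Beta kernels with $a<1/2$ retain just enough posterior weight to make the smallest p-values look more significant than they are. By Lemma 1, the effect is confined to the first $m^{o(1)}$ order statistics. These are, however, the observations that decide whether anything is rejected when the target level is below the smallest attainable pFDR, and control of the FDR is lost as a result.

Restricting the center measure to $a\ge a_2>1/2$ removes the effect. By Propositions 1 and 2, the restricted prior still concentrates sufficiently around the p-value densities of t-tests.

Two cases remain unsettled. Theorems 1(ii) and 2 do not cover a center measure for which the smallest point in the support of $a$ is exactly $1/2$. Also, although Theorem 2 and Corollary 1 apply to center measures with full support, the exact limit has been obtained only when a neighborhood of $a=1/2$ carries no mass.
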